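# The Revenue Cost of Quantizing Dominant-Strategy Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge and Berry showed that a divisible resource can be cut into $M$ equal units and allocated in dominant strategies with a welfare loss of order $1/M$. They suggested revenue maximization as an extension. We show that their guarantee fails for revenue, already for two agents with concave utilities on a single link. There is one independent prior on which every deterministic dominant-strategy mechanism with finitely many allocation levels loses a fixed amount of revenue, however many levels it uses.

We then consider randomized mechanisms that are truthful in expectation. For a fixed number of independent agents with at most $T\ge3$ types each, the worst-case loss has order exactly $M^{-1/T}$. The upper bound holds in every polymatroid environment. With no bound on the number of types, $K$ levels can lose $\Omega(1/\log K)$, even if they are chosen to suit the prior. With correlated types, the worst-case loss stays bounded away from zero as $M$ grows.

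## 1 Introduction

Bandwidth, power and storage are divisible, but they are usually sold in discrete units. This limits communication, since an agent need only state her value for each available quantity. A designer would like to know how small the units must be for the restriction to cost little.

For social welfare, Ge and Berry [1, 2] answered this by running the Vickrey–Clarke–Groves (VCG) mechanism on $M$ equal divisions of the resource. Their mechanism is deterministic and dominant strategy incentive compatible (DSIC). Suppose that $N$ agents share a polymatroid and have marginal utilities between $\beta$ and $\alpha$. Once $M$ exceeds a threshold depending on the polymatroid, the bound in [2] gives efficiency at least $1-(N-1)(\alpha-\beta)/(M\beta)$. The conclusion of [2] names revenue maximization as a direction for further work.

Earlier results suggest that revenue should behave similarly. For an indivisible item and regular priors, Blumrosen, Nisan and Segal [3] show that $k$ possible bids cost $O(k^{-2})$ in revenue. Similar rates hold for finite tariffs offered to a one-parameter buyer [4]. For a single buyer with arbitrary preferences, a small price discount absorbs an error $\epsilon$ in her values at a cost of $O(\sqrt\epsilon)$; see [5]. The same square-root bound holds for several independent agents under Bayesian incentives [6, 7, 8]. None of these results covers dominant strategies for several agents with general concave utilities, which is the setting of [2].

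The difficulty in this setting is that rounding one agent's allocation can make her prefer a different quantity. The other agents must then make room for that quantity, which disturbs their own incentives. Our contributions are as follows.

- We give a fixed independent prior for two agents on which **no finite quantization** brings deterministic DSIC mechanisms close to the unquantized revenue. For equal divisions, two types of one agent and three of the other suffice (Theorem 1).
- For any polymatroid and independent priors with at most $T$ types per agent, we give a randomized quantized mechanism that loses at most $3NT^3\alpha M^{-1/T}$ (Theorem 2). **The exponent $1/T$ is optimal for every $T\ge3$** (Theorem 3).
- With arbitrarily many independent types, randomized mechanisms can need $2^{\Omega(1/\epsilon)}$ levels to lose at most $\epsilon$, even if the levels depend on the prior (Theorem 4).
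- With correlated types, randomized mechanisms on equal divisions lose a constant in the worst case for all large $M$ (Theorem 5).

Every lower bound compares against a deterministic unquantized mechanism. It also lets the quantized mechanism see the complete utility functions.

Sect. 2 gives the model. Deterministic mechanisms are treated in Sect. 3 and randomized ones in Sect. 4. Sect. 5 concludes.

*Notations:* We write $[a]^+=\max(a,0)$, and $\operatorname{dist}(x,X)$ for the distance from a point to a set.

## 2 Model and Background

### 2.1 Polymatroid Environments

Let $f$ be a normalized, monotone, submodular function on the subsets of $\mathcal N=\{1,\dots,N\}$, with $f(\mathcal N)=1$. The feasible allocations are
$$P_f=\Big\{\mathbf x\in\mathbb R_+^N:\ \sum_{i\in S}x_i\le f(S)\ \text{for all }S\subseteq\mathcal N\Big\}.$$
A *single link* has $f(S)=1$ for every nonempty $S$. We keep the preferences of [2] and add a prior.

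**Assumption 1.** Each agent's utility, also called her *type*, is a private concave function on $[0,1]$ that vanishes at $0$. Its slopes lie in $(\beta,\alpha)$, where $0<\beta<\alpha$ are public.

**Assumption 2.** An agent's payoff is her expected utility minus her expected payment.

**Assumption 3.** The types are drawn from a prior $D$ known to the allocator. We call $D$ *independent* if it is a product distribution.

### 2.2 Revenue Maximization Problem

A mechanism maps each reported type profile to a random allocation in $P_f$ and to expected payments. It is *deterministic* if the allocation is not random. It is *DSIC* if, for all reports of the others, truthful reporting maximizes each agent's payoff. It is *individually rational* (IR) if that payoff is always nonnegative.

Unless stated otherwise, all mechanisms below are DSIC and IR. Let $\mathrm{Rev}(D)$ be the supremum of their expected revenues. By IR, $\mathrm{Rev}(D)\le\alpha$.

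Fix the reports of the others, and let $x(s)$ and $x(t)$ be the allocations of two types $u_s,u_t$ of one agent. Adding their two incentive constraints gives the standard monotonicity condition [9]:
$$\mathbb E\,(u_t-u_s)(x(t))\ \ge\ \mathbb E\,(u_t-u_s)(x(s)).\tag{1}$$

*Remark 1:* We define mechanisms only on the types that occur in the prior. Each mechanism we construct extends to all utilities in Assumption 1. If exactly one agent reports an unlisted type, give her the best entry of the menu she faces, or nothing if she prefers it, and serve nobody else. If several agents do so, serve nobody. This preserves DSIC, IR and determinism.

### 2.3 Quantized Mechanisms

**Definition 1.** An agent's *levels* are the quantities that the mechanism can allocate to her. A mechanism is *$M$-quantized* if all levels are multiples of $1/M$. We write $\mathrm{Rev}_M(D)$ for the supremum of revenue over $M$-quantized mechanisms, randomized ones included.

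If incentives may be relaxed slightly, as in the rounded mechanism of [2], then quantization is easy.

**Proposition 1.** *Round every allocation of a mechanism down to multiples of $1/M$ and keep the payments. The resulting rule is feasible and has the same revenue. No misreport gains more than $\delta=\alpha/M$, and no truthful payoff is below $-\delta$.*

*Proof.* The set $P_f$ is closed downward, and every payoff decreases by an amount in $[0,\delta]$. ∎

The rest of the paper concerns the cost of removing this error $\delta$.

## 3 Quantizing Deterministic Mechanisms

### 3.1 A Single-Link Construction

All our examples have two agents, $A$ and $B$, on a single link. We describe them in *working units*: the link has capacity $5$, and utilities have slopes in $[1,10]$.

**Lemma 1.** *Suppose that, in working units, a mechanism that always allocates the whole link earns at least $G$ more than every mechanism in some class. Then, for any $0<\beta<\alpha$, there is an instance satisfying Assumption 1 with a corresponding gap of at least $(\alpha-\beta)G/55$. All levels are divided by $5$.*

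*Proof.* Put $\lambda=(\alpha-\beta)/55$. Replace each utility $u$ by $x\mapsto\beta x+\lambda u(5x)$, whose slopes lie in $(\beta,\alpha)$. Replace an allocation $x$ and payment $p$ by $x/5$ and $\beta\,\mathbb Ex/5+\lambda p$.

This multiplies all payoffs by $\lambda$, so it is a bijection between mechanisms. A revenue $R$ becomes at most $\beta+\lambda R$, with equality if the whole link is always allocated. ∎

Agent $B$ has the same three types $v_1,v_2,v_3$ in every example. They are linear between consecutive integers, and are equally likely except in Sect. 4.3. The table also lists $\ell_c=(v_3-v_c)/2$; note that $\ell_3=0$.

| $z$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $v_1$ | 0 | 7 | 14 | 21 | 28 | 32 |
| $v_2$ | 0 | 10 | 14 | 16 | 18 | 20 |
| $v_3$ | 0 | 10 | 16 | 22 | 28 | 34 |
| $\ell_1$ | 0 | 1.5 | 1 | 0.5 | 0 | 1 |
| $\ell_2$ | 0 | 0 | 1 | 3 | 5 | 7 |

Fix a type of $A$. When $B$ reports $v_c$, let $x_c,p_c$ be the allocation and payment of $A$, and let $z_c,q_c$ be those of $B$.

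Our unquantized mechanisms set $z_c=5-x_c$ and use two plans:

- LOW has $(x_1,x_2,x_3)=(0,3,0)$ and $(q_1,q_2,q_3)=(32,14,32)$.
- HIGH$(\xi)$, for $\xi\in[4,5]$, has $(x_1,x_2,x_3)=(1,\xi,0)$ and $(q_1,q_2,q_3)=(28,\,50-10\xi,\,34)$.

Both plans are DSIC and IR for $B$. Under LOW, the payoffs from quantities $5$ and $2$ are $(0,0)$ for $v_1$, $(-12,0)$ for $v_2$, and $(2,2)$ for $v_3$. Under HIGH$(\xi)$, each quantity $z$ costs $v_3(z)=\max_c v_c(z)$, and each truthful payoff is zero.

Now consider an arbitrary, possibly randomized, mechanism. Let
$$X_1=[0,1],\quad X_2=[3,4],\quad X_3=\{0\},\qquad \pi_1(x)=\min(x,1),\quad \pi_2(x)=\min([x-3]^+,1).$$
Define
$$y_c=\mathbb E\pi_c(x_c)\ \ (c=1,2),\qquad e_c=\mathbb E\operatorname{dist}(x_c,X_c),\qquad r_c=3\,\mathbb Ex_c+q_c,$$
$$\Delta=87-r_1-r_2-r_3 .$$
Thus $r_c$ would be the revenue if $A$ paid $3$ per unit, and $\Delta$ is the shortfall relative to LOW. The next lemma shows that a small shortfall keeps $x_c$ near $X_c$. It also forces $x_1$ and $x_2$ to have nearly the same average position within their intervals.

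**Lemma 2.** *Every mechanism satisfies*
$$|y_1-y_2|+e_1+e_2+e_3\le\Delta,\tag{2}$$
$$r_1+r_2\le55-2y_1+2\Delta,\qquad r_3\le32+2y_1+2\Delta.\tag{3}$$

*Proof.* This is a virtual-value calculation in the style of [10, 11]. With $(b_1,b_2,b_3)=(16,7,19)$, the table gives
$$v_c(z)-\ell_c(z)-3z\le b_c-3\operatorname{dist}(5-z,X_c)\qquad(c=1,2,3),\tag{4}$$
$$|\ell_c(z)-1+\pi_c(5-z)|\le2\operatorname{dist}(5-z,X_c)\qquad(c=1,2).\tag{5}$$
It suffices to check these at integers. Between integers, the left sides are convex and the right sides are linear.

Put $a_c=\mathbb E\ell_c(z_c)$ and $w_c=\mathbb E[\,5-x_c-z_c+\operatorname{dist}(5-z_c,X_c)\,]$. Since $x_c+z_c\le5$ and $\pi_c$ is 1-Lipschitz, the triangle inequality and (5) give
$$e_c\le w_c\quad(c=1,2,3),\qquad |a_c-1+y_c|\le2w_c\quad(c=1,2).\tag{6}$$

By IR, $q_c\le\mathbb Ev_c(z_c)$ for $c=1,2$. Type $v_3$ therefore obtains at least $2a_c$ by reporting $v_c$, so $q_3\le\mathbb Ev_3(z_3)-2\max(a_1,a_2)$. By (4),
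$$r_1\le31-3w_1+a_1,\qquad r_2\le22-3w_2+a_2,\qquad r_3\le34-3w_3-2\max(a_1,a_2).$$
Adding these gives $\Delta\ge3(w_1+w_2+w_3)+|a_1-a_2|$. Together with (6), this proves (2).

The same bounds give $r_1+r_2\le53+2a_1+|a_1-a_2|$ and $r_3\le34-2a_1$. Now (3) follows from (6) and $4w_1+|a_1-a_2|\le2\Delta$. ∎

From here on we display the type $t$ of agent $A$. We write $\Delta(t)$, $y(t)=y_1(t)$, and
$$R(t)=\sum_{c=1}^3\big(p_c(t)+q_c(t)\big).$$
For an independent prior, the expected revenue is $\frac13\mathbb E R(t)$.

The types of $A$ will be perturbations of $3x$, built from
$$\psi_1(x)=\min(x,2),\qquad\psi_2(x)=[x-2]^+.$$
Call $h=\mu_1\psi_1+\mu_2\psi_2$ *simple* if $|\mu_1|,|\mu_2|\le1$, and put $S(h)=\mu_1+\mu_2$. Simple functions are 1-Lipschitz. The next lemma says that earning more from a type $t$ requires raising $y(t)$ above its value at a reference type $o$.

**Lemma 3.** *Let $\kappa>0$ and $\sigma\ge0$. Let $h_o$, $h_t$ and $h_t-h_o$ be simple, with $S(h_o)=0$ and $0\le S(h_t)\le1$. Suppose that types $o,t$ of agent $A$ satisfy*
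$$u_t\le3x+\kappa h_t,\qquad u_t-u_o\ge\kappa(h_t-h_o)-\sigma .$$
*Then every mechanism satisfies*
$$R(t)\le87+\kappa h_o(3)-\Delta(t)+\kappa\Big([y(t)-y(o)]^++\Delta(t)+\Delta(o)\Big)+3\sigma .$$

*Proof.* At the point of $X_c$ nearest to $x$, a simple function $h$ takes the value $\mu_1\pi_1(x)$, $h(3)+\mu_2\pi_2(x)$ or $0$, for $c=1,2,3$ respectively. So (2) gives, for every type $s$,
$$\Big|\sum_c\mathbb Eh(x_c(s))-h(3)-S(h)\,y(s)\Big|\le\Delta(s).\tag{7}$$
By DSIC for $t$ and IR for $o$,
$$\begin{aligned}p_c(t)&\le\mathbb Eu_t(x_c(t))-\mathbb E(u_t-u_o)(x_c(o))\\&\le3\,\mathbb Ex_c(t)+\kappa\,\mathbb Eh_t(x_c(t))-\kappa\,\mathbb E(h_t-h_o)(x_c(o))+\sigma .\end{aligned}$$
Add $q_c(t)$ and sum over $c$. Then apply (7) to $h_t$ at $t$ and to $h_t-h_o$ at $o$. Both functions have the same value of $S$, which lies in $[0,1]$. ∎

### 3.2 Revenue Analysis

**Example 1.** Let $\zeta=1/1000$, and let $\nu$ be a distribution on $[4,4+\zeta]$. Independently of $B$, agent $A$ has type $o$ with probability $1/2$, and otherwise has a type $\xi$ drawn from $\nu$. The utilities are
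$$u_o(x)=3x-\zeta x^2,\qquad u_\xi=u_o+\tfrac12\psi_1-\zeta g_\xi,\qquad g_\xi(x)=[x-3.5]^+\,|x-\xi|.$$

Both kinks of $g_\xi$ are convex, and $g_\xi''\ge-2$ elsewhere. Hence $x^2+g_\xi$ is convex and $u_\xi$ is concave. All slopes lie in $[2,4]$, and $0\le g_\xi\le1.5$. The key feature is that $\xi$ is the only zero of $g_\xi$ above $3.5$.

**Theorem 1.** *For any $0<\beta<\alpha$, there are an independent prior for two agents on a single link and a deterministic mechanism with the following property. It earns at least $(\alpha-\beta)/1600$ more than every deterministic mechanism with finitely many levels.*

*There is also an independent prior with two types of one agent and three of the other for which the same gap holds against deterministic $M$-quantized mechanisms, simultaneously for all $M$.*

*Proof.* Use Example 1. For the first statement let $\nu$ be uniform. For the second let it be a point mass at an irrational number. In either case, for any mechanism in the stated class, $\xi$ is almost surely not a level of $A$.

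*The unquantized mechanism.* Use LOW for type $o$ and HIGH$(\xi)$ for type $\xi$. Quantity $0$ is free.

- When $B$ reports $v_1$, quantity $1$ costs $u_o(1)+1/2$. Type $o$ prefers quantity $0$, and the other types get payoff zero from both.
- When $B$ reports $v_2$, each offered quantity $x$ costs $u_o(x)$. Type $o$ gets payoff zero from all of them. Type $\xi$ gets $1-\zeta g_\xi(x)$, which is maximized at $x=\xi$.

So the mechanism is DSIC and IR. It has $R(o)=87-9\zeta$ and
$$R(\xi)=87.5-7(\xi-4)-\zeta(1+\xi^2)\ge87.5-25\zeta .$$
Hence $R(o)+R(\xi)\ge174.5-34\zeta$.

*Quantized mechanisms.* Take a deterministic mechanism for which $\xi$ is not a level of $A$. We claim that
$$y(\xi)-y(o)\le\tfrac12+\Delta(\xi)+\Delta(o).\tag{8}$$
This is immediate if $\Delta(\xi)+\Delta(o)\ge1$. Otherwise, (2) shows that both $x_2(o)$ and $x_2(\xi)$ exceed $2$, where $\psi_1$ is constant. Then (1) gives
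$$g_\xi(x_2(\xi))\le g_\xi(x_2(o)).$$

If $x_2(o)\le3.5$, both sides vanish. Since $x_2(\xi)\ne\xi$, we get $x_2(\xi)\le3.5$, so $y_2(\xi)\le1/2$. If instead $x_2(o)>3.5$, then $y_2(o)\ge1/2$. In both cases $y_2(\xi)-y_2(o)\le1/2$, and (2) gives (8).

Apply Lemma 3 with $\kappa=1/2$, $h_o=0$, $h_\xi=\psi_1$ and $\sigma=1.5\zeta$. With (8), it gives
$$R(\xi)\le87.25+\Delta(o)+4.5\zeta .$$
Since $u_o\le3x$, IR gives $R(o)\le87-\Delta(o)$. Hence $R(o)+R(\xi)\le174.25+4.5\zeta$.

The expected revenue is $\frac16\mathbb E[R(o)+R(\xi)]$. The gap is therefore at least $(0.25-38.5\zeta)/6>0.035$. Lemma 1 finishes the proof. ∎

*Remark 2:* By averaging, Theorem 1 also applies to a random choice among deterministic mechanisms of the stated class. In particular, a random finite grid does not help if it is announced before the agents bid.

## 4 Quantizing Randomized Mechanisms

Mechanisms that are truthful only in expectation have another tool. With small probability, they can offer a lottery that makes truthful reporting strictly better than lying.

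### 4.1 A Quantized Mechanism for Polymatroids

We use two familiar ideas: random posted prices create strict incentives [12, 13], and independent types can be replaced by sampled surrogates [6, 7]. Posted prices separate nearby types only weakly, so we first merge such types into clusters.

Let $D$ be independent, with at most $T$ types per agent, each of positive probability. Put
$$\delta=\alpha/M,\qquad\Lambda=M^{1/T},\qquad\gamma=2T^3/\Lambda .$$
Let $Q_i$ be the set of multiples of $1/M$ in $[0,f(\{i\})]$. For types $s,t$ of agent $i$, let $d_i(s,t)=\max_{x\in Q_i}|u_s(x)-u_t(x)|$.

**Algorithm 1** (Quantizing a given mechanism, when $N\gamma\le1$)

1. For each agent $i$, choose $\tau_i\in\{\delta,\delta\Lambda,\dots,\delta\Lambda^{T-1}\}$ such that the graphs $\{d_i\le\tau_i\}$ and $\{d_i\le\Lambda\tau_i\}$ on her types have the same components. Call these components *clusters*.
2. Choose a representative in each cluster, and replace every report by its representative. Make the choice that maximizes the expected revenue of the given mechanism under this replacement.
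3. With probability $1-N\gamma$, run the given mechanism and round down as in Proposition 1.
4. With probability $\gamma$ for each agent $i$, serve nobody else and *test* her. Select each ordered pair of her distinct representatives with probability $1/T^2$, and do nothing with the remaining probability. Take a quantity in $Q_i$ at which their values differ most, and price it at the average of those values. Sell it if her reported representative values it at least at this price.
5. In all cases, refund $T\tau_i$ to agent $i$.

As in [2], the outcome depends only on the agents' values at multiples of $1/M$.

**Theorem 2.** *For every polymatroid, every $M$, and every independent prior with at most $T$ types per agent,*
$$\mathrm{Rev}(D)-\mathrm{Rev}_M(D)\le3NT^3\alpha\,M^{-1/T}.$$

*Proof.* If $N\gamma>1$, the right side exceeds $\alpha$ and there is nothing to prove. Otherwise, apply Algorithm 1 to a mechanism with revenue $V\in[0,\alpha]$. All resulting allocations are feasible multiples of $1/M$.

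Consider the $T+1$ thresholds $\delta,\delta\Lambda,\dots,\delta\Lambda^T$. The number of components is nonincreasing along them and lies in $\{1,\dots,T\}$. So two consecutive thresholds give the same components, and Step 1 is possible. We have $\delta\le\tau_i\le\alpha/\Lambda$. Each cluster has diameter at most $(T-1)\tau_i$, and distinct clusters are more than $\Lambda\tau_i$ apart.

Suppose that each representative were drawn independently from the prior conditioned on its cluster. By independence across agents, the replaced profile would again have distribution $D$. The best choice in Step 2 therefore has revenue at least $V$.

Fix the reports of the others, and first suppose that agent $i$ is herself a representative. In every test, truthful reporting is optimal and has nonnegative payoff. Reporting another cluster loses at least $\Lambda\tau_i/2$ in each of the two tests that compare it with her own. It gains at most $\delta$ in Step 3. Her net loss from that report is at least
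$$\gamma\Lambda\tau_i/T^2-\delta\ge(2T-1)\tau_i .$$

For any report, the payoff of another type in her cluster differs from hers by at most $(T-1)\tau_i$. That type therefore also prefers its own cluster, which proves DSIC. Its truthful payoff before the refund is at least $-\delta-(T-1)\tau_i\ge-T\tau_i$, which proves IR.

Test prices are nonnegative, so the revenue is at least
$$(1-N\gamma)V-\sum_iT\tau_i\ \ge\ V-\frac{2NT^3\alpha}{\Lambda}-\frac{NT\alpha}{\Lambda}.$$
Let $V$ approach $\mathrm{Rev}(D)$. ∎

### 4.2 Lower Bounds

Algorithm 1 looks for a scale at which no clusters merge. To defeat every mechanism, we place one type at each scale and link the types into a chain.

**Example 2.** We return to working units. The parameters are integers $m,J\ge1$ and reals $0<\eta\le1/2$, $0<\kappa\le1/8$ and $0<\theta\le1$. We also choose $J$ disjoint *windows*
$$(\xi_j-\rho,\ \xi_j+\rho)\subseteq[4,4+\theta],\qquad j=1,\dots,J,$$
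and we require
$$\kappa\eta^m\le\frac{\rho}{4J}.\tag{9}$$
Define
$$H(x)=\frac1{2J}\sum_{j=1}^J\big([x-\xi_j+\rho]^++[x-\xi_j-\rho]^+\big),\qquad G_j(x)=\frac1{2J}\big[\rho-|x-\xi_j|\big]^+ .$$
Let $c(0),\dots,c(m)$ alternate between $1$ and $2$, ending with $c(m)=2$. Put
$$h_k=\psi_1-\eta^k\psi_{c(k)}\qquad(0\le k\le m).$$
Agent $A$ has $m$ *chain types* and $J$ *peaked types*:
$$u_k=3x-H+\kappa h_k\quad(0\le k<m),\qquad u_{m,j}=3x-H+\kappa h_m+G_j\quad(1\le j\le J).$$

Subtracting $G_j$ from $H$ replaces the $j$th summand by $2[x-\xi_j]^+$. So $H$ and $H-G_j$ are nonnegative and convex, with slopes in $[0,1]$. The coefficients of $h_k$ are $(1-\eta^k,0)$ or $(1,-\eta^k)$, so $h_k$ is concave. All types are therefore concave, with slopes in $[1,4]$.

Lemma 3 applies to each of them, with $o$ the chain type $0$ and with $\sigma=0$. We write $R_*=87+\kappa h_0(3)$.

**Lemma 4.** *In Example 2, some deterministic mechanism allocates the whole link and has $R(t)=R_*$ for chain types and $R(t)\ge R_*+\kappa-10\theta$ for peaked types.*

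*Proof.* Use LOW for the chain types and HIGH$(\xi_j)$ for peaked type $j$. Put $u_*=3x-H+\kappa\psi_1$. Charge $A$ as follows:

- against $v_1$, charge $u_*(x)$ for $x\in\{0,1\}$;
- against $v_2$, charge $u_*(x)-\kappa\psi_{c(0)}(3)$ for $x\in\{3,\xi_1,\dots,\xi_J\}$;
- against $v_3$, charge nothing.

For a chain type, $u_k-u_*=-\kappa\eta^k\psi_{c(k)}$ is nonincreasing. The smallest offered quantity is therefore optimal.

For a peaked type, $u_{m,j}-u_*=G_j-\kappa\eta^m\psi_2$, which vanishes at $0$ and $1$. Moving from $3$ to $\xi_i$ decreases this function if $i\ne j$. Moving from $3$ to $\xi_j$ increases it by at least $\rho/(2J)-2\kappa\eta^m\ge0$. This proves DSIC.

Against $v_1$ and $v_3$, truthful payoffs are zero. Against $v_2$, quantity $3$ gives payoff $\kappa(\psi_{c(0)}(3)-\eta^k\psi_{c(k)}(3))$, where $k=m$ for peaked types. This is zero for $k=0$ and at least $\kappa(1-2\eta)\ge0$ otherwise. This proves IR.

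For chain types the payments sum to $78+9+\kappa h_0(3)=R_*$. For peaked types, $A$ pays at least $6+\kappa$ more and $B$ pays at most $6+10\theta$ less. ∎

Given a mechanism, call a peaked type *hidden* if its window contains no level of $A$.

**Lemma 5.** *Let $s$ be chain type $k$. Let $t$ be chain type $k+1$ or, if $k=m-1$, a hidden peaked type. Then*
$$y(t)-y(s)\le\frac{\Delta(s)+\Delta(t)}{\eta}.$$

*Proof.* Put $c=c(k+1)$ and $\chi=\eta\psi_c-\psi_{c(k)}$. At every level of $A$, we have $u_s-u_t=\kappa\eta^k\chi$. So (1), applied when $B$ reports $v_c$, gives
$$\mathbb E\chi(x_c(s))\ge\mathbb E\chi(x_c(t)).$$
The function $\chi$ is 1-Lipschitz and equals $\eta\pi_c$ plus a constant on $X_c$. Hence
$$\eta\big(y_c(t)-y_c(s)\big)\le e_c(s)+e_c(t).$$
Now use (2) for both types, together with $\eta\le1$. ∎

**Lemma 6.** *Take $\kappa=\eta/(8m)$. Give each chain type probability $1/(2m)$ and each peaked type probability $1/(2J)$, independently of $B$. For a given mechanism, let $\omega$ be the total probability of the peaked types that are not hidden. Then the mechanism of Lemma 4 earns more by at least*
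$$\tfrac13\big(\kappa/2-5\theta-\kappa\omega\big).$$

*Proof.* Let $\bar\Delta=\mathbb E\Delta(t)$. By (2), all shortfalls are nonnegative, so $\sum_{k<m}\Delta(k)\le2m\bar\Delta$. For a chain type or hidden type $t$, summing Lemma 5 along the chain gives
$$y(t)-y(0)\le\frac{4m\bar\Delta+\Delta(t)}{\eta}.$$
For the other types, $y(t)-y(0)\le1$. Averaging Lemma 3 now gives
$$\mathbb ER(t)\le R_*-\bar\Delta+\kappa\Big(\frac{4m+1}{\eta}+1+2m\Big)\bar\Delta+\kappa\omega\ \le\ R_*+\kappa\omega .$$
The last step holds because the expression in parentheses is at most $8m/\eta$. The mechanism of Lemma 4 has $\mathbb ER(t)\ge R_*+\kappa/2-5\theta$. ∎

We can now show that the exponent in Theorem 2 is optimal.

**Theorem 3.** *Let $T\ge3$ and $M\ge\max(2^{24},2^T)$. There is an independent prior $D$ for two agents on a single link, with at most $T$ types each, such that*
$$\mathrm{Rev}(D)-\mathrm{Rev}_M(D)\ge\frac{\alpha-\beta}{6000\,T}\,M^{-1/T}.$$

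*Proof.* Take $m=T-1$, $\eta=M^{-1/T}$, $\kappa=\eta/(8m)$ and $J=1$. In working units, the levels are multiples of $5/M$. Let the window lie between the first two such multiples that are at least $4$. Then $\rho=2.5/M$, we may take $\theta=10/M$, and $\omega=0$. Condition (9) holds because $\kappa\eta^m=1/(8mM)$.

The hypotheses give
$$M\eta\ge M^{2/3}\ge1600\log_2M\ge1600m,$$
so $5\theta\le\kappa/4$. By Lemma 6, the gap is at least $\kappa/12=\eta/(96m)$. Apply Lemma 1. ∎

Using many windows gives a bound against levels that are chosen after the prior is known.

**Theorem 4.** *There is an absolute constant $C_0>0$ with the following property. For every $K\ge2$, there is a finitely supported independent prior $D$ for two agents on a single link such that every randomized mechanism with at most $K$ levels per agent earns at most*
$$\mathrm{Rev}(D)-\frac{C_0(\alpha-\beta)}{\log K}.$$

*Proof.* Take
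$$\eta=\tfrac12,\quad m=\lceil\log_2(1280K^2)\rceil,\quad\kappa=\frac1{16m},\quad J=2K,\quad\theta=\frac\kappa{40}.$$
Divide $[4,4+\theta]$ into $J$ equal windows. Then $\rho/(4J)=\kappa/(1280K^2)$, so (9) holds.

Any $K$ levels meet at most half of the windows, so $\omega\le1/4$. By Lemma 6, the gap is at least $\kappa/24=1/(384m)$. Apply Lemma 1. ∎

### 4.3 Correlated Types

Theorem 2 used independence to replace a type by a nearby representative. That assumption cannot be dropped.

**Theorem 5.** *For every $M\ge700$, there is a correlated prior $D$ for two agents on a single link, with two types of one agent and three of the other, such that*
$$\mathrm{Rev}(D)-\mathrm{Rev}_M(D)\ge\frac{\alpha-\beta}{2200}.$$

*Proof.* Use Example 2 with $m=J=1$, $\eta=1/2$ and $\kappa=1/M$. Choose the window as in Theorem 3, with $\theta=10/M$. Then (9) holds, $h_0=0$, and the peaked type $t$ is hidden for every $M$-quantized mechanism.

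Give the profiles $(0,v_1),(0,v_2),(0,v_3)$ probabilities $(7,7,6)/39$. Give $(t,v_1),(t,v_2),(t,v_3)$ probabilities $(6,6,7)/39$.

The mechanism of Lemma 4 earns $(32,23,32)$ at the first three profiles and at least $(31,\,22-10\theta,\,34)$ at the others. Its expected revenue is at least $(1133-60\theta)/39$.

Consider an $M$-quantized mechanism. By IR, $p_c\le3\,\mathbb Ex_c+2\kappa$ for both types of $A$. By (3), $39$ times its revenue is at most
$$6\big(174-\Delta(0)-\Delta(t)\big)+\big(55-2y(0)+2\Delta(0)\big)+\big(32+2y(t)+2\Delta(t)\big)+78\kappa .$$
Lemma 5 gives $y(t)-y(0)\le2\Delta(0)+2\Delta(t)$, so this expression is at most $1131+78\kappa$. The gap is at least $(2-678/M)/39\ge1/39$. Apply Lemma 1. ∎

### 4.4 Discussion

Bayesian incentives provide a useful comparison. Suppose that agents are independent, values lie in $[0,1]$, and any agent can be left unserved. Then an IR mechanism that is Bayesian incentive compatible up to $\epsilon$ can be made exactly so, with interim IR, at a revenue cost of $O(N\sqrt\epsilon)$ [7, 8]. Applying this to Proposition 1, after refunding $\delta$ to each agent, gives a loss of $O(N\alpha M^{-1/2})$ relative to $\mathrm{Rev}(D)$.

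The table lists worst-case losses as $M$ grows, for two agents on a single link and fixed $\alpha,\beta$.

| Objective | Mechanisms | Prior | Loss |
|---|---|---|---|
| Welfare | deterministic DSIC | none | $O(1/M)$ [2] |
| Revenue | $(\alpha/M)$-dominant | any | $O(1/M)$ |
| Revenue | Bayesian | independent | $O(M^{-1/2})$ |
| Revenue | randomized DSIC | independent, fixed $T\ge3$ | $\Theta(M^{-1/T})$ |
| Revenue | randomized DSIC | independent | $\Omega(1/\log M)$ |
| Revenue | randomized DSIC | correlated | $\Theta(1)$ |
| Revenue | deterministic DSIC | one fixed independent prior | $\Theta(1)$ |

The examples are deliberately degenerate, and their constants are small and not optimized. The priors in Theorems 3–5 depend on the number of levels, while those in Theorem 1 do not.

## 5 Conclusion

Quantization preserves welfare under dominant strategies, but it need not preserve revenue. For deterministic mechanisms, a fixed loss can survive every finite quantization, even with two independent agents. Randomization restores convergence for independent priors with at most $T$ types per agent, and for $T\ge3$ the worst-case exponent is exactly $1/T$.

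We have not determined whether the loss of randomized mechanisms tends to zero uniformly over all independent priors. If it does, Theorem 4 shows that it does so no faster than $1/\log M$.

## References

[1] H. Ge and R. A. Berry. Dominant strategy allocation of divisible network resources with limited information exchange. *IEEE INFOCOM*, 2018.

[2] H. Ge and R. A. Berry. Quantized VCG mechanisms for polymatroid environments. *ACM MobiHoc*, 2019. arXiv:1904.11663.

[3] L. Blumrosen, N. Nisan and I. Segal. Auctions with severely bounded communication. *Journal of Artificial Intelligence Research* 28, 2007.

[4] R. Wilson. *Nonlinear Pricing*. Oxford University Press, 1993.

[5] S. Hart and N. Nisan. The root of revenue continuity. arXiv:2507.15735, 2025.

[6] C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. *ACM EC*, 2012.

[7] A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *ACM EC*, 2015.

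[8] Y. Cai, A. Oikonomou, G. Velegkas and M. Zhao. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*, 2021. arXiv:1911.10172.

[9] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 1987.

[10] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[11] Y. Cai, N. R. Devanur and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.

[12] G. M. Becker, M. H. DeGroot and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science* 9, 1964.

[13] A. Fiat, A. Karlin, E. Koutsoupias and A. Vidali. Approaching utopia: strong truthfulness and externality-resistant mechanisms. *ITCS*, 2013.
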